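\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=2.7cm]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\B}{\mathbb B^d}
\newcommand{\Sph}{\mathbb S^{d-1}}
\newcommand{\V}{\mathcal V_s}
\newcommand{\M}{\mathfrak M}
\newcommand{\eps}{\varepsilon}
\newcommand{\vn}[1]{\lVert #1\rVert_{\V}}
\newcommand{\pn}[1]{\lVert #1\rVert_{\mathcal P}}
\newcommand{\av}[1]{\langle #1\rangle_y}
\newcommand{\dd}{\,\mathrm d}

\title{Sharp Inverse Theorems for Minimum-Norm Interpolation in Weighted Variation Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
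\maketitle

\begin{abstract}
We ask what the convergence rate of minimum-norm ReLU$^s$ interpolants on the unit ball of $\R^d$, $d\ge2$, reveals about the target.
The known inverse theorems assume stability bounds for the unknown neurons and do not match the direct estimates.
We first give a matching theory in a norm defined by fractional plank covers, which lies between weighted $L_1$ and $L_\infty$.
Targets in the weighted variation space $\V$ are recovered at the rate $h^{s+1}$ in the fill distance $h$.
Conversely, a rate $h^\beta$ with $\beta>s+1$ over all quasi-uniform node sets forces the target into $\V$.
The exponent $s+1$ is optimal in both directions and is independent of $d$.
We then consider a single sequence of node sets.
There the critical exponent for the $L_\infty$ error is exactly $s+(d+1)/2$.
For the $L_2$ error, a Bernstein inequality for minimum-norm networks replaces the assumed spectral exponent of the earlier theory by the universal constant $(2s+1)(2s+d)/(4s)$, and this constant cannot be lowered.
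\end{abstract}

\section{Introduction}

A wide neural network can fit its training data in many ways, and a small penalty on the coefficients selects a fit of nearly least cost.
For shallow networks this cost is a variation norm.
Given a target $f$ and a finite node set $X$ in the open unit ball $\B$, one is thus led to the problem
\begin{equation}\label{eq:problem}
 \min\bigl\{\vn g: g\in\V,\ g|_X=f|_X\bigr\}.
\end{equation}
Here $\V$ is the weighted variation space of ReLU$^s$ ridge functions from \cite{DNPS,LSZ}, recalled in Section~\ref{sec:prelim}.
Errors are expressed through the fill distance $h_X=\sup_{x\in\B}\operatorname{dist}(x,X)$.
A convergence theory for \eqref{eq:problem} has two parts.
\begin{itemize}
\item A \emph{direct theorem} derives a rate of convergence from the assumption $f\in\V$.
\item An \emph{inverse theorem} derives $f\in\V$ from a rate of convergence.
\end{itemize}
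The two parts match if their exponents agree.

For kernel interpolation they do match.
If the native space is the Sobolev space $H^m$, its elements are recovered in $L_2$ at the rate $h^m$ \cite{NWW}.
Following earlier work of Schaback and Wendland \cite{SW}, Wenzel \cite{W} proved that a rate $h^\beta$ with $\beta>m$, valid over all quasi-uniform node sets, implies $f\in H^m$.
See \cite{W2} for faster rates.

For shallow networks, limits of networks of bounded cost lie in the variation space \cite{EMW,SX}.
Inverse theorems in terms of rates are available when the hidden parameters are prescribed and well separated \cite{LMX,LMSX,LMX2}.
In \eqref{eq:problem}, however, the data determine the hidden parameters.
Li, Shi and Zhou \cite{LSZ} studied this problem and proved the direct $L_2$ rate $h^{(2s+1)/4}$.
They also showed that an $L_2$ rate $h_j^\beta$ along a sequence of node sets implies $f\in\V$ when
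\begin{equation}\label{eq:LSZ}
 \beta>\nu/2+\eta .
\end{equation}
Here the interpolants have width $O(h_j^{-\nu})$, and the joint Gram matrix of the neurons of consecutive interpolants is \emph{assumed} to have least eigenvalue $\gtrsim h_j^{2\eta}$.
Their other inverse theorems assume bounds on dual certificates or separation of the hyperplanes.
They ask for conditions that are easier to verify, and for an inverse theory that matches the direct estimates.

We address both questions, for all integers $d\ge2$ and $s\ge1$.
Besides $s+1$, two exponents occur:
\begin{equation}\label{eq:exponents}
 \tau:=s+\frac{d+1}2,\qquad \eta_*:=\frac{(2s+1)(2s+d)}{4s}=\tau+\frac d{4s}.
\end{equation}
We prove the following.
\begin{enumerate}
\renewcommand{\labelenumi}{(\arabic{enumi})}
\item \emph{The direct and inverse exponents match in the plank norm} of Section~\ref{sec:plank}.
If $E_f(h)$ is the largest error in this norm over quasi-uniform node sets of scale $h$, then
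\[
 f\in\V\ \Longrightarrow\ E_f(h)=O(h^{s+1}),\qquad
 E_f(h)=O(h^{s+1+\eps})\ \Longrightarrow\ f\in\V .
\]
The exponent is optimal in both implications.
We also characterize the targets with $E_f(h)\le h^{s+1-o(1)}$.
As a consequence, for ReLU networks an $L_\infty$ rate $h^{2+\eps}$ over these node sets implies $f\in\mathcal V_1$ in every dimension.
\item \emph{On separated nodes the Gram hypothesis can be dropped.}
Along a single sequence, \eqref{eq:LSZ} suffices with $\eta=\eta_*$, even if the Gram matrices are singular.
For the $L_\infty$ error, $\beta>\tau$ suffices.
We also give a version for random nodes.
\item \emph{Neither $\eta_*$ nor $\tau$ can be lowered}, even for nested quasi-uniform nodes.
In particular, an $L_2$ rate along one sequence cannot by itself yield a converse matching the direct $L_2$ estimate.
\end{enumerate}

The inverse theorem in (1) rests on aliasing.
As in \cite{W}, each node set is chosen according to the residual of the previous interpolant $g$.
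A Sobolev bound for the cost of correcting that residual loses the factor $h^{-\tau}$.
Instead, we add to $g$ a cheap oscillating function $z$ such that $g+z$ crosses $f$ in every cell of size $h$, and we put the next nodes at the crossings.
This loses only $h^{-s-1-\eps}$.

Section~\ref{sec:prelim} fixes the setting, Section~\ref{sec:main} states the results, and Section~\ref{sec:discussion} lists what remains open.
All proofs are in the appendices.

\section{Preliminaries}\label{sec:prelim}

Constants in $\lesssim$ may depend on $d$, $s$ and on fixed parameters such as $\eps$ and $\kappa$, but not on the scale or the nodes.
We write $\|\cdot\|_p$ for the norm of $L_p(\B)$ and $\Pi_s$ for the polynomials of degree at most $s$.

\subsection{Weighted variation spaces}
Put $\gamma=(d+2s)/4$ and $w(t)=(1-t)^\gamma$.
For $\theta=(\xi,t)\in\Sph\times[-1,1)$ let $\psi_\theta(x)=(\xi\cdot x-t)_+^s/w(t)$.
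The space $\V$ consists of the functions $g=\int\psi_\theta\dd\mu(\theta)$ on $\B$, where $\mu$ is a finite signed measure, and $\vn g$ is the infimum of the total variations of such $\mu$.
A representation $g=\sum_{k=1}^nc_k\psi_{\theta_k}$ has \emph{width} $n$, and it has \emph{minimum cost} if $\sum|c_k|=\vn g$.
We use the following facts from \cite[Section~2 and Appendix~A]{LSZ}.

\begin{proposition}\label{prop:basic}
Elements of $\V$ are continuous on $\B$, and point evaluations are bounded on $\V$.
The unit ball of $\V$ is bounded and closed in $L_2(\B)$.
If some element of $\V$ fits the data, then \eqref{eq:problem} has a solution with a minimum cost representation of width at most $\#X$.
\end{proposition}

Being convex, the unit ball is therefore weakly compact in $L_2(\B)$. Hence
\begin{equation}\label{eq:closure}
 \sup_j\vn{g_j}<\infty\ \text{ and }\ g_j\to f\text{ in }L_{1,\mathrm{loc}}(\B)\quad\Longrightarrow\quad f\in\V .
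\end{equation}

\subsection{Node sets and dual certificates}
Let $\M_X(f)$ be the set of solutions of \eqref{eq:problem}.
It is never empty, because $\V$ contains all smooth compactly supported functions (Lemma~\ref{lem:embed}).
We call $X$ \emph{$q$-separated} if its points are at distance at least $q$ from each other and from $\partial\B$.
Our class of quasi-uniform sets of scale $h$ is
\[
 \mathcal X(h):=\{X:\ h_X\le h,\ X\text{ is $h/8$-separated}\}.
\]
The minimum in \eqref{eq:problem} is a norm of the data vector in $\R^X$.
For $g\in\M_X(f)$, a supporting functional of this norm gives a \emph{dual certificate} $\lambda=\sum_{x\in X}\lambda_x\delta_x$, that is,
\begin{equation}\label{eq:dual}
 |\lambda(v)|\le\vn v\quad(v\in\V),\qquad \lambda(g)=\vn g .
\end{equation}
Conversely, \eqref{eq:dual} shows that $g$ has minimum norm among the functions with its values on $X$.
See \cite{DBC} for other uses of such certificates.

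\subsection{The plank norm}\label{sec:plank}
A \emph{plank} is a set $S=\{x:a\le\xi\cdot x\le b\}$, specified by $\xi\in\Sph$ and $-1\le a<b\le1$.
Its weighted width is $|S|_w=\int_a^bw(t)\dd t$.
For $u:\B\to\R$ define
\[
 \pn u:=\inf\Bigl\{\sum_kc_k|S_k|_w:\ c_k\ge0,\ |u|\le\sum_kc_k\mathbf 1_{S_k}\text{ on }\B\Bigr\},
\]
where the sums are countable.
This is the cost of a fractional plank cover of $|u|$; compare \cite[Section~8]{AKP}.
It is built from univariate $L_1$ by superposing ridge functions, just as $\V$ is built from univariate splines.
Testing on single planks shows that, for measurable $u$,
\[
 \int_{\B}|u(x)|(1-|x|)^\gamma\dd x\lesssim\pn u\lesssim\sup|u|
\]
and
\begin{equation}\label{eq:average}
 \rho^{-d}\int_{B(y,\rho)}|u|\lesssim\rho^{-1}\delta^{-\gamma}\pn u\qquad\text{if }|y|+\rho\le1-\delta .
\end{equation}
Regularity below $\V$ is measured by the $K$-functional
\[
 K(f,t):=\inf_{F\in\V}\bigl(\pn{f-F}+t\vn F\bigr),\qquad 0<t\le1 .
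\]

\section{Main Results}\label{sec:main}

\subsection{Matching Direct and Inverse Theorems}
For $f\in C(\B)$ put
\[
 E_f(h):=\sup\{\pn{f-g}:X\in\mathcal X(h),\ g\in\M_X(f)\}.
\]
The results of this subsection are proved in Appendix~\ref{app:matching}.

\begin{theorem}\label{thm:matching}
Let $f\in C(\B)$.
\begin{enumerate}
\renewcommand{\labelenumi}{\textup{(\roman{enumi})}}
\item If $f\in\V$, then $\pn{f-g}\lesssim h_X^{s+1}\vn f$ for every $X$ with sufficiently small fill distance and every $g\in\M_X(f)$.
\item If $E_f(h)=O(h^\beta)$ for some $\beta>s+1$, then $f\in\V$.
\item If $E_f(h)=O(h^\beta)$ with $0<\beta\le s+1$, then $K(f,t)=O(t^\vartheta)$ for all $\vartheta<\beta/(s+1)$.
\item $E_f(h)=O(h^\beta)$ for all $\beta<s+1$ if and only if $K(f,t)=O(t^\vartheta)$ for all $\vartheta<1$.
\end{enumerate}
\end{theorem}

The next theorem shows that the exponents in (i) and (ii) are optimal, and so is the one in (iii) when $\beta>1$.

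\begin{theorem}\label{thm:matching-sharp}
For small $h$ we have $\sup_{\vn f\le1}E_f(h)\asymp h^{s+1}$.
Moreover, for each $1<\beta\le s+1$ there is a continuous $f\notin\V$ with
\[
 E_f(h)\lesssim h^\beta\log(1/h),\qquad K(f,t)\gtrsim t^{\beta/(s+1)} .
\]
\end{theorem}

The method also applies to the Lebesgue norms.

\begin{corollary}\label{cor:Lp}
Let $f\in C(\B)$, $1\le p\le\infty$ and $\beta>s+1+(d-1)/p$.
Suppose that for all small $h$ and all $X\in\mathcal X(h)$, some $g\in\M_X(f)$ satisfies $\|f-g\|_p\le Ah^\beta$, with $A$ fixed.
Then $f\in\V$.
\end{corollary}

\subsection{The Inverse Problem Along One Sequence and Its Sharpness}
The width and the $L_2$ norm of a network do not bound its variation norm \cite[Appendix~C]{LSZ}.
For minimum-norm interpolants on separated nodes, they do.

\begin{theorem}\label{thm:bernstein}
Let $g$ be a minimum-norm interpolant on a $q$-separated set.
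Let $g'\in\V$ satisfy $g-g'=\sum_{k=1}^nc_k\psi_{\theta_k}$.
Then, for $\eps>0$ and $0<r\le q/4$,
\begin{equation}\label{eq:increment}
 \vn g-\vn{g'}\le C_\eps\, q^{-s-d/2}\Bigl(\sqrt n\,r^{-1/2-\eps}\|g-g'\|_2+r^s\sum_k|c_k|\Bigr).
\end{equation}
In particular, if $g$ has a minimum cost representation of width $n$, then
\begin{equation}\label{eq:bernstein}
 \vn g\lesssim\sqrt n\,q^{-\eta_*-\eps}\|g\|_2 .
\end{equation}
\end{theorem}

Now let $X_j$ be node sets with fill distances $h_j$.
Assume that, for fixed $\kappa>0$ and $0<\underline\rho\le\overline\rho<1$,
\begin{equation}\label{eq:sequence}
 \underline\rho h_j\le h_{j+1}\le\overline\rho h_j,\qquad X_j\text{ is $\kappa h_j$-separated}.
\end{equation}

\begin{theorem}\label{thm:sequence}
Assume \eqref{eq:sequence}.
Let $f:\B\to\R$ be square integrable and let $g_j\in\M_{X_j}(f)$.
Each of the following conditions implies $f\in\V$.
\begin{enumerate}
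\renewcommand{\labelenumi}{\textup{(\roman{enumi})}}
\item $\|f-g_j\|_\infty=O(h_j^\beta)$ with $\beta>\tau$.
\item The $g_j$ have minimum cost representations of width $O(h_j^{-\nu})$, where $\nu\ge0$, and $\|f-g_j\|_2=O(h_j^\beta)$ with $\beta>\nu/2+\eta_*$.
\end{enumerate}
\end{theorem}

\begin{remark}
For the interpolants supplied by Proposition~\ref{prop:basic} one may take $\nu=d$.
The remaining hypotheses then concern only the nodes and the errors.
Unlike \cite{LSZ}, we require separated nodes.
Without a separation or stability assumption, no power rate implies $f\in\V$; see Remark~\ref{rem:cluster}.
\end{remark}

\begin{theorem}\label{thm:counter}
Let $p=\infty$ and $0<\beta<\tau$, or let $p=2$ and $0<\beta<\eta_*$.
There are a continuous $f\notin\V$, nested node sets satisfying \eqref{eq:sequence}, and $g_j\in\M_{X_j}(f)$ such that $\|f-g_j\|_p=O(h_j^\beta)$.
For $p=2$, the $g_j$ have minimum cost representations of width $O(j)$.
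Moreover, \eqref{eq:bernstein} fails if $\eta_*$ is replaced by a smaller number, already for $n=s+2$.
\end{theorem}

Theorems~\ref{thm:bernstein} and~\ref{thm:sequence} are proved in Appendix~\ref{app:bernstein}, and Theorem~\ref{thm:counter} in Appendix~\ref{app:counter}.

\subsection{Random Nodes}
For random nodes it suffices to beat the exponent with which networks of width $n$ approximate $\V$ \cite[Theorem~3.3]{LSZ}.
The proof is in Appendix~\ref{app:bernstein}.

\begin{theorem}\label{thm:random}
Let $f:\B\to\R$ be Borel and square integrable, and let $a>\frac12+\frac{2s+1}{2d}$ and $A>0$.
Let $X$ consist of $n$ independent uniform points of $\B$.
Suppose that for every large $n$, with outer probability at least $1/2$, some $g\in\M_X(f)$ satisfies $\|f-g\|_2\le An^{-a}$.
Then $f\in\V$.
\end{theorem}

\section{Discussion and Conclusion}\label{sec:discussion}

The information carried by a convergence rate depends on how many node sets it covers.
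Over all quasi-uniform sets, an $L_\infty$ rate above $s+1$ places the target in $\V$.
Along one sequence the critical rate is larger by $(d-1)/2$.
The reason is that $h^{-d}$ separated nodes can certify ridge oscillations that are much thinner than $h$.

Several points are not settled here.
We do not know whether the endpoint bound $E_f(h)=O(h^{s+1})$ implies $f\in\V$, or whether weighted $L_1$ can replace the plank norm in Theorem~\ref{thm:matching}(ii).
In Theorem~\ref{thm:sequence}(ii) we have proved optimality of $\eta_*$ but not of the term $\nu/2$.
For widths of order $h_j^{-d}$, the critical $L_2$ exponent is thus only located in $[\eta_*,\eta_*+d/2]$.
We make no optimality claim for Corollary~\ref{cor:Lp} or Theorem~\ref{thm:random}.

\appendix
\section*{Appendix}

\section{Auxiliary Estimates in Weighted Variation Spaces}\label{app:aux}

The functions $(\xi\cdot x-t)^s=(\xi\cdot x-t)_+^s+(-1)^s(t-\xi\cdot x)_+^s$, $|t|<1$, span $\Pi_s$, so $\Pi_s\subset\V$.
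For $G\in C^{s+1}[-1,1]$, Taylor's formula therefore gives
\begin{equation}\label{eq:ridge}
 \vn{G(\xi\cdot x)}\lesssim\int_{-1}^1|G^{(s+1)}|\,w\dd t+\sum_{k\le s}|G^{(k)}(-1)| .
\end{equation}
Only atoms with $t<1-\delta$ are nonzero on $\{|x|\le1-\delta\}$. Hence
\begin{equation}\label{eq:lip}
 |F(x)-F(y)|\lesssim\delta^{-\gamma}\vn F\,|x-y|\qquad(|x|,|y|\le1-\delta).
\end{equation}

The next lemma localizes the embedding of $H^\tau$ into the variation space, and follows the Radon inversion argument of Mao, Siegel and Xu \cite{MSX}.
Put $[v]_h^2=\sum_{|\alpha|\le s+d}h^{2|\alpha|}\|\partial^\alpha v\|_{L_2(\R^d)}^2$.

\begin{lemma}\label{lem:embed}
Let $v\in C_c^\infty(\R^d)$ be supported in a ball of radius $\ell$, and let $0<h\le\min(\ell,1)$.
Then $\vn v\lesssim\ell^{1/2}h^{-\tau}[v]_h$.
\end{lemma}

\begin{proof}
Let $x_0$ be the center of the ball and $v_0=v(x_0+\cdot)$.
Fourier inversion in polar coordinates gives
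\[
 v(x)=c_d\int_{\Sph}G_\xi(\xi\cdot(x-x_0))\dd\xi,\qquad
 \widehat{G_\xi}(\sigma)=|\sigma|^{d-1}\widehat{v_0}(\sigma\xi).
\]
For $k\le s$, the Cauchy--Schwarz inequality yields
\[
 \int_{\Sph}\sup|G_\xi^{(k)}|\dd\xi\lesssim\int|\omega|^k|\widehat{v_0}|\dd\omega\lesssim h^{-k-d/2}[v]_h\le\ell^{1/2}h^{-\tau}[v]_h .
\]
Let $F_\xi=G_\xi^{(s+1)}$. By Plancherel's theorem and $[x_iv_0]_h\lesssim\ell[v]_h$,
\begin{align*}
 \iint|F_\xi(t)|^2\dd t\dd\xi&\lesssim\int|\omega|^{2\tau}|\widehat{v_0}|^2\lesssim h^{-2\tau}[v]_h^2,\\
 \iint|tF_\xi(t)|^2\dd t\dd\xi&\lesssim\int\bigl(|\omega|^{2\tau-2}|\widehat{v_0}|^2+|\omega|^{2\tau}|\nabla\widehat{v_0}|^2\bigr)\lesssim\ell^2h^{-2\tau}[v]_h^2 .
\end{align*}
Now use $\|F\|_{L_1(\R)}\lesssim\ell^{1/2}\|F\|_{L_2(\R)}+\ell^{-1/2}\|tF\|_{L_2(\R)}$ in \eqref{eq:ridge} and integrate over $\xi$.
\end{proof}

From now on, fix $\chi\in C_c^\infty(\B)$ with $0\le\chi\le\chi(0)=1$.

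\begin{lemma}\label{lem:bumps}
Let $X$ be $q$-separated, and let $Z\subset X$ lie in a ball of radius $\ell\ge q/2$.
For $a\in\R^Z$, the function $v=\sum_{z\in Z}a_z\chi(2(\cdot-z)/q)$ equals $a$ on $Z$, vanishes on $X\setminus Z$, and satisfies
\[
 \sup|v|\le\max|a_z|,\qquad\vn v\lesssim\ell^{1/2}q^{-s-1/2}\|a\|_{\ell^2}.
\]
In particular, $\vn v\lesssim q^{-\tau}\max|a_z|$.
Every dual certificate on $X$ satisfies
\begin{equation}\label{eq:morrey}
 \sum_{z\in Z}\lambda_z^2\lesssim\ell\,q^{-2s-1}.
\end{equation}
\end{lemma}

\begin{proof}
The summands have disjoint supports, so $[v]_{q/2}\lesssim q^{d/2}\|a\|_{\ell^2}$, and Lemma~\ref{lem:embed} applies.
One may always take $\ell=1$, and $\#Z\lesssim q^{-d}$.
For \eqref{eq:morrey}, take $a=\lambda|_Z$ and use $\|a\|_{\ell^2}^2=\lambda(v)\le\vn v$.
\end{proof}

\section{Proofs of the Matching Theorems}\label{app:matching}

\subsection{The direct estimate}
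We use local polynomial reproduction in the form given by \cite[Proposition~B.1 and the proof of Theorem~3.1]{LSZ}.
If $h=h_X$ is small, then for each $x\in\B$ there are numbers $\ell_y(x)$, indexed by nodes $y\in X$ with $|y-x|\le Ch$ and $|y|\le1-h$, such that
\[
 \sum_y|\ell_y(x)|\le C,\qquad\sum_y\ell_y(x)P(y)=P(x)\quad(P\in\Pi_s).
\]

\begin{lemma}\label{lem:direct}
Let $h=h_X$ be small and $g\in\M_X(f)$. If $F\in\V$ agrees with $f$ on $X$, then
\[
 \pn{f-g}\le\pn{f-F}+Ch^{s+1}\vn F .
\]
\end{lemma}

\begin{proof}
The function $u=F-g$ vanishes on $X$, and $\vn u\le2\vn F$.
Put $R_xv=v(x)-\sum_y\ell_y(x)v(y)$ and $\sigma(t)=\min(h,1-t)$. Then
\begin{equation}\label{eq:pointwise}
 |R_x\psi_{\xi,t}|\lesssim\sigma(t)^sw(t)^{-1}\mathbf 1\{|\xi\cdot x-t|\le C\sigma(t)\}.
\end{equation}
Indeed, if $1-t\le h$, the atom vanishes at all nodes in the sum, and \eqref{eq:pointwise} is a bound for the atom itself.
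If $1-t>h$, then on $B(x,Ch)$ the atom is either a polynomial or, when its hyperplane meets this ball, of size $O(h^s/w(t))$.

Let $\mu$ represent $u$, so that $u(x)=R_xu=\int R_x\psi_\theta\dd\mu$.
Partition the parameter set into countably many Borel sets $A_k$, each within distance $\sigma(t_k)/2$ of a point $(\xi_k,t_k)$.
By \eqref{eq:pointwise},
\[
 |u|\lesssim\sum_k|\mu|(A_k)\,\sigma(t_k)^sw(t_k)^{-1}\mathbf 1_{S_k},
\]
where the plank $S_k$ has direction $\xi_k$ and interval $\{t\in[-1,1]:|t-t_k|\le C'\sigma(t_k)\}$.
Since $|S_k|_w\lesssim\sigma(t_k)w(t_k)$, we obtain $\pn u\lesssim h^{s+1}\vn u$.
\end{proof}

\subsection{The aliasing lemma}
Let $h$ be small and $\rho=h/8$.
Let $Y$ be a maximal subset of $\{|y|\le1-4\rho\}$ with mutual distances at least $3\rho$.
Then $\#Y\lesssim\rho^{-d}$, and
\begin{equation}\label{eq:cells}
 \text{any choice of one point in each ball $B(y,\rho)$, $y\in Y$, belongs to $\mathcal X(h)$.}
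\end{equation}
Fix a smooth probability density $\Phi$ supported in $B(0,1/4)$, and write $\av v=\int v(y+\rho x)\Phi(x)\dd x$.

\begin{lemma}\label{lem:alias}
Let $\eps>0$ and let $h$ be small in terms of $\eps$.
Let $u\in C(\B)$, and let $U\ge0$ be measurable, with $\pn U<e$ and $\av{|u|}\le\av U$ for all $y\in Y$.
Then there are $X\in\mathcal X(h)$ and $z\in\V$ such that
\[
 z|_X=u|_X,\qquad\vn z\lesssim h^{-s-1-\eps}e .
\]
\end{lemma}

\begin{proof}
\emph{Step 1: planks of width about $\rho$.}
Let $\mathcal N$ be a $\rho/2$-net of $\Sph\times[-1+3\rho,1-3\rho]$ with $\#\mathcal N\lesssim\rho^{-d}$.
For $\theta=(\xi,t)\in\mathcal N$ put $w_\theta=w(t)$, and write $\theta\sim y$ if $|\xi\cdot y-t|\le2\rho$.
Every $y\in Y$ has some $\theta\sim y$.

Take a cover $U\le\sum c_k\mathbf 1_{S_k}$ of cost less than $e$, with directions $\xi_k$ and intervals $[a_k,b_k]$.
We have
\[
 \av{\mathbf 1_{S_k}}\lesssim\rho^{-1}\int_{a_k}^{b_k}\mathbf 1\{|\xi_k\cdot y-t|\le\rho\}\dd t,
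\]
and only $|t|\le1-3\rho$ contributes.
Move each such $(\xi_k,t)$ to a nearest point of $\mathcal N$, which changes $w$ by a bounded factor.
This gives $c_\theta\ge0$ with $\av{|u|}\le\sum_{\theta\sim y}c_\theta$ and $\sum c_\theta w_\theta\lesssim e/\rho$.
By homogeneity assume $e=\rho$, and add $\rho^d$ to every $c_\theta$. Then
\[
 \sum_\theta c_\theta w_\theta\lesssim1,\qquad
 \av{|u|}\le\Sigma_y:=\sum_{\theta\sim y}c_\theta,\qquad
 \rho^d\le\Sigma_y\le C\rho^{-\gamma}.
\]

\emph{Step 2: one large plank for each cell.}
We use randomized rounding \cite{RT}. Put $L=(d+1)\log(1/\rho)$.
For each of the $O(L)$ powers of two $A\in[\rho^d/2,C\rho^{-\gamma}]$, select every $\theta$ independently with probability $\min(1,Lc_\theta/A)$.
Let $a_\theta$ be the sum of the levels $A$ at which $\theta$ is selected.
Then $\mathbb E\sum a_\theta w_\theta\lesssim L^2$.
If $A\le\Sigma_y<2A$, the probability that no $\theta\sim y$ is selected at level $A$ is at most $\exp(-L)=\rho^{d+1}$.
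Hence some outcome satisfies
\begin{equation}\label{eq:rounded}
 \sum_\theta a_\theta w_\theta\lesssim L^2,\qquad\max_{\theta\sim y}a_\theta\ge\Sigma_y/2\quad(y\in Y).
\end{equation}

\emph{Step 3: oscillation without cancellation.}
Let $R=\rho^{-\eps/(s+3)}$, and fix an integer $n_0>d(s+3)/\eps$.
Let $\zeta\in C_c^\infty(-5/2,5/2)$ equal $1$ on $[-9/4,9/4]$.
For $1\le n\le n_0$ put
\[
 z_{\theta,n}(x)=\zeta\Bigl(\frac{\xi\cdot x-t}\rho\Bigr)\cos\Bigl(nR\,\frac{\xi\cdot x-t}\rho\Bigr).
\]
By \eqref{eq:ridge} and by integration by parts, for every fixed $M$,
\begin{equation}\label{eq:profiles}
 \vn{z_{\theta,n}}\lesssim R^{s+1}\rho^{-s}w_\theta,\qquad|\av{z_{\theta,n}}|\lesssim R^{-M}\qquad(\theta\in\mathcal N,\ y\in Y).
\end{equation}
If $\theta\sim y$, the cutoff equals $1$ on $B(y,\rho/4)$, so $\av{z_{\theta,n}z_{\theta,n'}}=\frac12\delta_{nn'}+O(R^{-1})$.
For small $h$ it follows that
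\begin{equation}\label{eq:independent}
 \Bigl\langle\Bigl|\sum_n\alpha_nz_{\theta,n}\Bigr|\Bigr\rangle_y\ge\frac14\max_n|\alpha_n|\qquad(\theta\sim y,\ \alpha\in\R^{n_0}).
\end{equation}

Let the $\alpha_{\theta,n}$ be independent and uniform on $[-1,1]$, and set
\[
 z=3R\sum_{\theta,n}a_\theta\alpha_{\theta,n}z_{\theta,n}.
\]
Fix $y$, choose $\theta\sim y$ with $a_\theta\ge\Sigma_y/2$, and condition on the coefficients of all other parameters.
By \eqref{eq:independent} and the triangle inequality, the vectors $(\alpha_{\theta,n})_n$ for which $\av{|z|}\le3\Sigma_y$ form a set of $\ell^\infty$ diameter at most $16/R$.
This set has probability at most $(8/R)^{n_0}=o(\rho^d)$.
So some outcome has $\av{|z|}>3\Sigma_y$ for all $y\in Y$.

By \eqref{eq:rounded} and \eqref{eq:profiles}, with $M$ large,
\[
 \vn z\lesssim L^2R^{s+2}\rho^{-s}\lesssim h^{-s-1-\eps}e,\qquad
 |\av z|\le CL^2R^{1-M}\rho^{-\gamma}\le\Sigma_y .
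\]
If $z-u$ had no zero in $B(y,\rho)$, it would have constant sign there.
Then $\av{|z|}\le|\av{z-u}|+\av{|u|}\le3\Sigma_y$, a contradiction.
Choose one zero in each ball and use \eqref{eq:cells}.
\end{proof}

\subsection{Completion of the proofs}

\begin{proof}[Proof of Theorem~\ref{thm:matching}]
Part (i) is Lemma~\ref{lem:direct} with $F=f$.

For (ii) and (iii), let $h_j=2^{-j}$ and start at a large index with any set in $\mathcal X(h_j)$.
Suppose that $X_j\in\mathcal X(h_j)$ and $g_j\in\M_{X_j}(f)$ have been chosen, so that $\pn{f-g_j}\lesssim h_j^\beta$.
Apply Lemma~\ref{lem:alias} at scale $h_{j+1}$ with $u=f-g_j$ and $U=|u|$, and call the resulting set $X_{j+1}$.
Since $g_j+z$ interpolates $f$ on $X_{j+1}$, every $g_{j+1}\in\M_{X_{j+1}}(f)$ satisfies
\begin{equation}\label{eq:recursion}
 \vn{g_{j+1}}\le\vn{g_j}+Ch_j^{\beta-s-1-\eps}.
\end{equation}
If $\beta>s+1$ and $\eps$ is small, the norms are bounded.
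By \eqref{eq:average}, $g_j\to f$ in $L_{1,\mathrm{loc}}$, so \eqref{eq:closure} proves (ii).
If $\beta\le s+1$, then $\vn{g_j}\lesssim h_j^{\beta-s-1-\eps}$.
Hence $K(f,h_j^{s+1})\lesssim h_j^{\beta-\eps}$, and (iii) follows since $K(f,\cdot)$ is nondecreasing.

One direction of (iv) follows from (iii).
For the other, fix $0<\eps\le1/2$ and choose $F_n\in\V$ with $\pn{f-F_n}+4^{-n}\vn{F_n}\lesssim4^{-n}2^{n\eps}$.
Let $|x|\le1-h/8$ and $2^{-n}\le h/16$.
Applying \eqref{eq:average} and \eqref{eq:lip} on $B(x,2^{-n})$ to $D_n=F_{n+1}-F_n$ gives
\[
 |D_n(x)|\lesssim h^{-\gamma}\bigl(2^n\pn{D_n}+2^{-n}\vn{D_n}\bigr)\lesssim h^{-\gamma}2^{-n/2}.
\]
Thus $F_n$ converges locally uniformly, the limit is $f$ by \eqref{eq:average}, and $|f(x)-F_n(x)|\lesssim h^{-\gamma}2^{-n/2}$.
Given $X\in\mathcal X(h)$, take $n$ with $2^{-n}\asymp h^{2(\gamma+\tau)}$, so that $|f-F_n|\lesssim h^\tau$ on $X$.
Lemma~\ref{lem:bumps} gives $v$ with $v=f-F_n$ on $X$, $\vn v\lesssim1$ and $\sup|v|\lesssim h^\tau\le h^{s+1}$.
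Lemma~\ref{lem:direct} with $F=F_n+v$ now yields $E_f(h)\lesssim h^{s+1-2(\gamma+\tau)\eps}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:Lp}]
For $u\in C(\B)\cap L_p(\B)$, let $m_k$ be the maximum of $\av{|u|}$ over the $y\in Y$ with $k\rho\le y_1<(k+1)\rho$, or zero if there is no such $y$.
The function $U=\sum_km_k\mathbf 1\{|x_1-k\rho|\le2\rho\}$ satisfies $\av{|u|}\le\av U$.
The balls $B(y,\rho)$ are disjoint, so H\"older's inequality gives
\[
 \pn U\lesssim\rho\sum_km_k\lesssim\rho^{1/p}\|(m_k)\|_{\ell^p}\lesssim\rho^{-(d-1)/p}\|u\|_p .
\]
Run the preceding induction with this $U$, choosing each $g_j$ as in the hypothesis.
Then \eqref{eq:recursion} holds with $\beta-(d-1)/p$ in place of $\beta$, and \eqref{eq:closure} applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:matching-sharp}]
By \eqref{eq:cells}, some $X\in\mathcal X(h)$ avoids $\{|x_1|<\rho/2\}$.
For a fixed nonzero $G\in C_c^\infty(-1/2,1/2)$, the function $\rho^sG(x_1/\rho)$ has zero interpolant on $X$.
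Its variation norm is $O(1)$ by \eqref{eq:ridge}, and its plank norm is $\gtrsim h^{s+1}$ by \eqref{eq:average} on $B(0,1/2)$.
With Theorem~\ref{thm:matching}(i), this proves the first claim.

Put $\sigma=\beta-1\in(0,s]$.
Let $\chi_0\ne0$ be smooth, radial and compactly supported in $\Omega=\{1/2<|x|<1\}$, and set
\[
 f(x)=\sum_{k\ge1}2^{-k\sigma}\chi_0(2^kx).
\]
For $F\in\V$, the derivative of order $s+1$ of $t\mapsto F(te_1)$ is a finite measure on $(0,1/2)$, because this holds uniformly for the atoms.
The terms of $f$ have disjoint supports and each contributes mass $\gtrsim1$ to this derivative. Hence $f\notin\V$.

By Lemma~\ref{lem:embed}, $\vn{\chi_0(2^k\cdot)}\lesssim2^{ks}$.
So the sum $F_0$ of the terms with $2^{-k}>h$ has norm $\lesssim h^{\sigma-s}\log(1/h)$.
The remainder is $O(h^\sigma)$ and is supported in $B(0,h)$.
For $X\in\mathcal X(h)$, Lemma~\ref{lem:bumps} interpolates it by a function $v=O(h^\sigma)$ supported in $B(0,2h)$, with $\vn v\lesssim h^{\sigma-s}$.
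One plank gives $\pn{f-F_0-v}\lesssim h^{\sigma+1}$, and Lemma~\ref{lem:direct} yields $E_f(h)\lesssim h^\beta\log(1/h)$.

Finally, choose $\varphi\in C_c^\infty(\Omega)$ orthogonal to $\Pi_s$ with $\int\varphi\chi_0=1$, and put $\varphi_k=2^{kd}\varphi(2^k\cdot)$.
Then $\int\varphi_kf=2^{-k\sigma}$ and $|\int\varphi_k\psi_\theta|\lesssim2^{-ks}$, while $|\int\varphi_ku|\lesssim2^k\pn u$ by \eqref{eq:average}.
Therefore $2^{-k\sigma}\lesssim2^kK(f,2^{-k(s+1)})$, which is the lower bound.
\end{proof}

\section{The Bernstein Inequality and the Remaining Inverse Theorems}\label{app:bernstein}

We first bound a point value of a network, with no separation assumption on its neurons.
The proof uses the Fourier decay of localized neurons, which is also the main tool of \cite{LMX2}.

\begin{lemma}\label{lem:nikolskii}
Let $u=P+\sum_ka_k(\xi_k\cdot x-t_k)_+^s$ be a finite sum with $P\in\Pi_s$, $\xi_k\in\Sph$ and $|t_k|\le1$.
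Let $\eps>0$, $0<r\le1$ and $r\le\rho_k\le1$. Then
\[
 |u(0)|\lesssim r^{-\eps}\Bigl(1+\sum_k\rho_k^{-1}\Bigr)^{1/2}\|u\|_2+\sum_k|a_k|\rho_k^s .
\]
\end{lemma}

\begin{proof}
Put $R=r^{-2\eps/d}$, and let $\omega_k^\perp$ be the component of $\omega$ orthogonal to $\xi_k$.
Let $E$ be the union of $B(0,R)$ and the tubes $\{|\omega\cdot\xi_k|\le1/\rho_k,\ |\omega_k^\perp|\le R\}$.
Then $|E|\lesssim r^{-2\eps}(1+\sum\rho_k^{-1})$.
Fourier inversion and Plancherel's theorem give
\[
 |u(0)|\lesssim|E|^{1/2}\|u\|_2+\int_{\R^d\setminus E}|\widehat{\chi u}| .
\]
Differentiating $\chi(x)(\xi_k\cdot x-t_k)_+^s$ at most $s+1$ times along $\xi_k$, and any number of times in orthogonal directions, gives a finite measure.
So for each $M$ its Fourier transform is $\lesssim(1+|\omega\cdot\xi_k|)^{-s-1}(1+|\omega_k^\perp|)^{-M}$, uniformly in $k$.
For large $M$, the integral of this bound outside the $k$th tube is $\lesssim\rho_k^s+R^{d-M}\lesssim\rho_k^s$.
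Likewise
\[
 \int_{|\omega|>R}|\widehat{\chi P}|\lesssim r^s\|P\|_2\lesssim r^s\Bigl(\|u\|_2+\sum_k|a_k|\Bigr).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bernstein}]
Let $X$ be the node set, $h=q/2$ and $u=g-g'$, and let $\lambda$ be a dual certificate for $g$.
By \eqref{eq:dual}, $\vn g-\vn{g'}\le\lambda(u)$.
Write $\theta_k=(\xi_k,t_k)$ and put
\[
 \delta_k=1-t_k,\qquad r_k=r\delta_k^{1/2},\qquad Z_k=\{x\in X:|\xi_k\cdot x-t_k|\le h\}.
\]
Only indices with $Z_k\ne\varnothing$ occur below.
For them $\delta_k\ge h$, since $|x|\le1-2h$ on $X$. In particular $r\le r_k/h\le1$.
Each $x\in Z_k$ satisfies $|x-\xi_k|^2\le2-2\xi_k\cdot x\le4\delta_k$.
Comparing volumes gives $\#Z_k\lesssim(\delta_k^{1/2}/h)^{d-1}$, and so \eqref{eq:morrey} implies
\begin{equation}\label{eq:slab}
 \sum_{x\in Z_k}\lambda_x^2\lesssim\delta_k^{1/2}h^{-2s-1},\qquad
 \sum_{x\in Z_k}|\lambda_x|\lesssim\delta_k^{d/4}h^{-s-d/2}.
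\end{equation}

The balls $B(x,h)$, $x\in X$, are disjoint and lie in $\B$.
On $B(x,h)$ the $k$th atom is a polynomial unless $x\in Z_k$.
Lemma~\ref{lem:nikolskii}, applied to $u(x+h\,\cdot)$ with $\rho_k=r_k/h$, gives
\[
 |u(x)|\lesssim r^{-\eps}h^{-d/2}\Bigl(1+\sum_{k:\,x\in Z_k}\frac h{r_k}\Bigr)^{1/2}\|u\|_{L_2(B(x,h))}
 +\sum_{k:\,x\in Z_k}|c_k|\delta_k^{-\gamma}r_k^s .
\]
Multiply by $|\lambda_x|$ and sum over $X$.
By the Cauchy--Schwarz inequality, \eqref{eq:morrey} and \eqref{eq:slab}, the first terms contribute at most
\[
 r^{-\eps}h^{-d/2}\|u\|_2\Bigl(\sum_{x\in X}\lambda_x^2+\sum_k\frac h{r_k}\sum_{x\in Z_k}\lambda_x^2\Bigr)^{1/2}
 \lesssim h^{-s-d/2}\sqrt n\,r^{-1/2-\eps}\|u\|_2 .
\]
The second terms contribute $\lesssim h^{-s-d/2}r^s\sum_k|c_k|\delta_k^{-\gamma+s/2+d/4}$.
The exponent of $\delta_k$ is exactly zero, which proves \eqref{eq:increment}.
For \eqref{eq:bernstein}, take $g'=0$ and $r=cq^{1+d/(2s)}$ with $c$ small.
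The last term of \eqref{eq:increment} is then absorbed on the left, and $\eps$ can be renamed.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sequence}]
By \eqref{eq:closure} it suffices to bound $m_j=\vn{g_j}$.

(i) On $X_{j+1}$ we have $f-g_j=g_{j+1}-g_j$, and the right side is a continuous function of size $O(h_j^\beta)$.
Correcting $g_j$ at these nodes by Lemma~\ref{lem:bumps} gives $m_{j+1}\le m_j+Ch_j^{\beta-\tau}$. The increments are summable.

(ii) For large $j$, apply \eqref{eq:increment} with $g=g_{j+1}$, $g'=g_j$, $q=\kappa h_{j+1}$ and $r^s=h_j^{s+d/2+\eps}$.
This gives
\[
 m_{j+1}-m_j\le Ch_j^{\beta-\nu/2-\eta_*-O(\eps)}+Ch_j^\eps(m_j+m_{j+1}).
\]
For small $\eps$ and large $j$ it follows that $1+m_{j+1}\le(1+C'h_j^\eps)(1+m_j)$.
The product of these factors converges.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:random}]
Fix a square integrable Borel function $u$, let $X=\{x_1,\dots,x_n\}$, and put $\rho=(n\log n)^{-1/d}$.
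We claim that for large $n$, with probability at least $3/4$, some $v\in\V$ satisfies $v|_X=u|_X$ and $\vn v\lesssim\rho^{-\tau}\|u\|_2$.
Let $\mathcal N_i=\{k\ne i:|x_k-x_i|<2\rho\}$ and
\[
 v(x)=\sum_iu(x_i)\,\chi\Bigl(\frac{x-x_i}\rho\Bigr)\prod_{k\in\mathcal N_i}\frac{(x-x_k)\cdot(x_i-x_k)}{|x_i-x_k|^2}.
\]
Then $v|_X=u|_X$.
A point in the support of the $i$th summand lies in at most $1+\#\mathcal N_i\le2^{\#\mathcal N_i}$ of the supports.
By the Leibniz rule,
\[
 [v]_\rho^2\lesssim\rho^d\sum_iu(x_i)^2W_i,\qquad W_i=\prod_{k\in\mathcal N_i}\frac{C\rho^2}{|x_i-x_k|^2}.
\]
The event $\Omega_0$ that all distances between nodes exceed $n^{-2}$ has probability $1-O(n^{-2})$.
By independence, and since $d\ge2$,
\[
 \mathbb E[W_i\mathbf 1_{\Omega_0}\mid x_i]\le\Bigl(1+C\rho^2\int_{n^{-2}<|z|<2\rho}|z|^{-2}\dd z\Bigr)^n\le(1+C\rho^d\log n)^n\lesssim1 .
\]
Hence $\mathbb E([v]_\rho^2\mathbf 1_{\Omega_0})\lesssim\|u\|_2^2$, and the claim follows from Markov's inequality and Lemma~\ref{lem:embed}.

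Given $g_j\in\V$ with $\|f-g_j\|_2\le A2^{-ja}$, apply the claim with $u=f-g_j$ and $n=2^{j+1}$.
Some sample satisfies both the claim and the hypothesis.
It yields $g_{j+1}$ with $\|f-g_{j+1}\|_2\le A2^{-(j+1)a}$ and $\vn{g_{j+1}}\le\vn{g_j}+C(j2^j)^{\tau/d}2^{-ja}$.
Since $a>\tau/d$, \eqref{eq:closure} applies.
\end{proof}

\section{Thin Splines as Minimum-Norm Interpolants}\label{app:counter}

We prove Theorem~\ref{thm:counter}. Fix $p$ and $\beta$ as in its statement.
Write $x=(x_1,y)$ and $\xi=(\xi_1,\xi')$ with $y,\xi'\in\R^{d-1}$.
For an interval $I$ put $D_I=I\times\{|y|\le1/4\}$, and let $\kappa_0=1/((s+1)(s+2))$.

\begin{lemma}\label{lem:block}
Let $I\subset(1/8,1/4)$ be a closed interval of positive length, and let $0<\eps<1$.
For all sufficiently small $h$ there are a network $b=\sum_kc_k\psi_{e_1,t_k}$ and a finitely supported signed measure $\lambda$ with the following properties.
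\begin{enumerate}
\renewcommand{\labelenumi}{\textup{(\alph{enumi})}}
\item $b$ vanishes where $x_1\notin I$ or $x_1\in h\Z$, and $\|b\|_\infty\le h$ and $\|b\|_p\le h^\beta$. If $p=2$, its width is $s+2$.
\item The support of $\lambda$ is $\kappa_0h$-separated and lies in $D_I$.
Its first coordinates are at distance at least $h/4$ from $h\Z$ and from the endpoints of $I$.
\item $\lambda$ annihilates $\Pi_s$, and $\lambda(b)=\sum|c_k|=1$.
\item $|\lambda(\psi_{\xi,t})|\le1$ for all $(\xi,t)$, and $|\lambda(\psi_{\xi,t})|\le\eps$ if $|\xi'|\ge\eps$.
\end{enumerate}
\end{lemma}

\begin{proof}
The idea is to take a univariate certificate whose knots are much closer than $h$, and to spread each knot over separated points of its hyperplane.

\emph{Step 1: parameters.}
Put $r=h^a$. Call an interval $[T,T+h]\subset I$ with $T\in h\Z$ a \emph{layer}.
We use $J$ layers, each containing $L$ bumps.
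\begin{itemize}
\item If $p=2$, take $J=1$ and $L=s+2$, and fix $1<a<1+\frac d{2s}$ with $a(s+\frac12)>\beta$.
\item If $p=\infty$, use all layers, let $L$ be the largest multiple of $s+2$ with $L(s+2)r\le h/2$, and fix $1<a<1+\frac{d-1}{2s+2}$ with $a(s+1)>\beta$.
\end{itemize}
Such an $a$ exists because $\beta<\eta_*$ or $\beta<\tau$, respectively.
In both cases, for some $c>0$,
\begin{equation}\label{eq:small}
 L^2h^{d-1}+JL^2(h/r)^{2s}h^d\lesssim h^c .
\end{equation}

\emph{Step 2: the univariate construction.}
Let $N$ be the cardinal B-spline of degree $s$ with support $[0,s+1]$:
\[
 N(u)=\sum_{l=0}^{s+1}\omega_l(l-u)_+^s,\qquad\omega_l=\frac{(-1)^{s+1-l}}{s!}\binom{s+1}l .
\]
The measure $\sum\omega_l\delta_l$ annihilates polynomials of degree at most $s$.
In each layer used, mark the points $T+h/4+i(s+2)r$, $0\le i<L$.
List all marked points as $T_1<\dots<T_{JL}$, and put $N_k(t)=N((t-T_k)/r)$.
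All knots $T_k+lr$ of these bumps are at least $r$ apart.

Let $A_k$ be the largest number with $A_kN_k\le w$, and let $t_k\in\operatorname{supp}N_k$ be a point of equality.
The $A_k$ are bounded, and they decrease in $k$ because $w$ decreases.
Thus $H=\sum_k(-1)^kA_kN_k$ satisfies
\begin{equation}\label{eq:H}
 |H|\le w,\qquad H(t_k)=(-1)^kw(t_k),\qquad\sup_t\Bigl|\int_{-\infty}^tH\Bigr|\lesssim r .
\end{equation}

Split the $t_k$ of each layer into groups of $s+2$ consecutive points.
For each group, the divided difference of $t\mapsto(x_1-t)_+^s$ has coefficients of alternating signs.
It vanishes outside the convex hull of the group, which has length $O(r)$.
Normalize it as $\sum c_k\psi_{e_1,t_k}$ with $\operatorname{sgn}c_k=(-1)^k$ and $\sum|c_k|=1$; it is then $O(r^s)$.
Let $b$ be the average of these $JL/(s+2)$ functions, whose supports are disjoint.
Then $\|b\|_\infty\lesssim r^s/(JL)$.
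For $p=2$ we get $\|b\|_2\lesssim r^{s+1/2}$, and for $p=\infty$ we get $\|b\|_\infty\lesssim r^{s+1}/|I|$.
This proves (a).

\emph{Step 3: spreading the knots.}
Fix $0<R_0\le1/4$ with $R_0^2\sup_{[0,1/2]}|w''|\le w(1/2)$.
Choose $M\asymp h^{1-d}$ cubes $Q\subset\{|y|\le R_0\}$ of side $h$, such that the $2M$ cubes $\pm Q$ are at mutual distance at least $h$.
By \eqref{eq:small} we may take $M$ to be a multiple of $L$.

Put $\mathbf N(y)=\prod_iN(y_i)$, and let $e$ be a coordinate vector of $\R^{d-1}$.
For $U\in[0,1)^{d-1}$ and $0\le l\le s+1$ consider the measure
\[
 \sum_{z\in\Z^{d-1}+U+le/(s+2)}\mathbf N(z)\,\delta_z .
\]
The Fourier transform of $N$ has zeros of order $s+1$ on $2\pi\Z\setminus\{0\}$.
By Poisson summation, this measure has the same moments up to degree $s$ as the probability measure $\mathbf N(y)\dd y$.
Its average over $U$ equals $\mathbf N(y)\dd y$.
Transport it by the homothety from $[0,s+1]^{d-1}$ onto $Q$, average with its reflection under $y\mapsto-y$, and call the result $\pi_{Q,l}^U$.

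In each layer $T$, assign to every cube a bump $k=k(T,Q)$ of that layer.
The assignment is uniformly random subject to each bump being used $M/L$ times.
Choose also uniform shifts $U=U(T,Q)$.
The assignments in different layers and all the shifts are independent. Define
\[
 \lambda=\sum_{T,Q}\lambda_{T,Q},\qquad
 \lambda_{T,Q}=\frac LM(-1)^kA_kr^{-s}\sum_{l=0}^{s+1}\omega_l\,\delta_{T_k+lr}\otimes\pi_{Q,l}^U .
\]
Property (b) holds by construction.
Since the moments of $\pi^U_{Q,l}$ on each of $\pm Q$ do not depend on $l$, both halves of $\lambda_{T,Q}$ annihilate $\Pi_s$.
Put $W(\xi,t)=\lambda((\xi\cdot x-t)_+^s)$.
Then $W(e_1,t)=H(t)$, so (c) follows from \eqref{eq:H}.

Since $\lambda$ annihilates $\Pi_s$, we have $|W(-\xi,-t)|=|W(\xi,t)|$, and $W(\xi,t)=0$ unless the hyperplane $\xi\cdot x=t$ meets $D_I$.
We may therefore assume that $\xi_1\ge0$ and that the hyperplane meets $D_I$, so $|t|\le1/2$.
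Put $\phi=|\xi'|$.
For (d) it suffices to show that $|W|\le w(|t|)$, and that $|W|\le\eps w(|t|)$ when $\phi\ge\eps$.

\emph{Step 4: small angles.}
For $\xi_1>0$ let $z(y)=(t-\xi'\cdot y)/\xi_1$.
For every probability measure $\pi$ on $\{|y|\le R_0\}$,
\begin{equation}\label{eq:product}
 r^{-s}\sum_l\omega_l\int\bigl(\xi_1(T_k+lr)+\xi'\cdot y-t\bigr)_+^s\dd\pi(y)=\xi_1^s\int N_k(z(y))\dd\pi(y).
\end{equation}
Let $\phi\le r$. Then $z(y)$ ranges over an interval of length less than $r$, which contains at most one knot and meets the support of at most one bump.
In $\lambda$, the knots of a given bump carry even probability measures with equal moments up to degree $s$.
For all but at most one of these knots, the integrand on the left of \eqref{eq:product} is a polynomial in $y$.
We may thus replace all these measures by the measure $\pi$ of the exceptional knot, or by any one of them if there is no exception.
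By \eqref{eq:product}, at most one bump contributes to $W$.
Since $z(y)\ge t-\xi'\cdot y>0$, $w$ decreases and $\pi$ is even, Taylor's formula gives
\[
 |W|\le\xi_1\int w(t-\xi'\cdot y)\dd\pi(y)\le(1-\phi^2/2)(1+\phi^2/2)\,w(t)\le w(t).
\]
This holds for every outcome of the random choices.

\emph{Step 5: the mean at larger angles.}
By \eqref{eq:product},
\[
 \mathbb EW=\xi_1^s\int H(z(y))\,\varpi(y)\dd y,
\]
where $\varpi$ is a probability density supported in $\{|y|\le R_0\}$ with $\varpi\lesssim1$ and Lipschitz constant $\lesssim1/h$.
For $\xi_1=0$ the mean is zero.
Integrating by parts in the direction $\xi'$ and using \eqref{eq:H}, we get
\begin{equation}\label{eq:mean-large}
 |\mathbb EW|\lesssim r/(h\phi).
\end{equation}

Next let $r<\phi\le1/16$, so that $t>0$ and $|z(y)-t|\lesssim\phi$.
Let $G_\delta$ be the set where some $N_k$ exceeds $(1-\delta)\max N$.
It consists of one interval of length $\iota(\delta)r$ in each bump, where $\iota(\delta)\to0$ as $\delta\to0$.
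Under $\varpi$, the variable $z(y)$ has density $O(1/\phi)$, and its range meets $O(\phi/r)$ bumps.
So it lies in $G_\delta$ with probability $O(\iota(\delta))$.
Fix $\delta=\delta(d,s)>0$ so that this probability is at most $1/2$.
Outside $G_\delta$ we have $|H|\le(1-\delta)(1+Cr)w$.
Hence, for some $\phi_0=\phi_0(d,s)>0$,
\begin{equation}\label{eq:mean-small}
 |\mathbb EW|\le(1-\delta/2)(1+C\phi)w(t)\le(1-\delta/4)w(t)\qquad(r<\phi\le\phi_0).
\end{equation}

\emph{Step 6: fluctuations.}
Fix $(\xi,t)$.
Each half of $\lambda_{T,Q}$ has total variation $\lesssim Lh^{d-1}r^{-s}$ and is supported in a box of dimensions $O(r)\times h\times\dots\times h$.
It contributes to $W$ only if the hyperplane meets this box, and then $|\xi\cdot x-t|\lesssim r+\phi h$ on the box.
So the contribution of $\lambda_{T,Q}$ is bounded in absolute value by the nonrandom number
\[
 B_{T,Q}=CLh^{d-1}(1+\phi h/r)^s\,\mathbf 1\{\text{the hyperplane meets }[T,T+h]\times(Q\cup-Q)\}.
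\]
A hyperplane meets $O(h^{1-d})$ of these cubes of side $h$.
For $\phi>0$ it also meets at most $O(Jh^{2-d}/\phi)$ of them, since in each layer their bases lie in a strip of width $O(h/\phi)$.
Using $\phi^{2s-1}\le1$ and \eqref{eq:small}, we obtain $\sum B_{T,Q}^2\lesssim h^c$.

Reveal the pairs $(k,U)$ layer by layer, and within a layer in order of decreasing $B_{T,Q}$.
Given the past, the completions of two possible values at $Q$ can be coupled by exchanging the bump at $Q$ with that of at most one later cube.
So the corresponding difference of the Doob martingale of $W$ is at most $4B_{T,Q}$ in absolute value.
Azuma's inequality \cite{Az} gives
\[
 \mathbb P\bigl(|W-\mathbb EW|>h^{c/4}\bigr)\le2\exp\Bigl(-\frac{h^{c/2}}{32\sum B_{T,Q}^2}\Bigr)\le2\exp(-c'h^{-c/2}).
\]
Both $W$ and $\mathbb EW$ are Lipschitz in $(\xi,t)$ with constant $O(JLr^{-s})$.
A union bound over a net of size polynomial in $1/h$ yields an outcome with $\sup|W-\mathbb EW|\le2h^{c/4}$.

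Since $r/h\to0$, property (d) now follows for small $h$.
Use Step 4 for $\phi\le r$, \eqref{eq:mean-small} for $r<\phi\le\phi_0$, and \eqref{eq:mean-large} for $\phi\ge\min(\eps,\phi_0)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:counter}]
By (c) and (d), the function $b$ of Lemma~\ref{lem:block} has norm one and is a minimum-norm interpolant on the support of $\lambda$.
For $p=2$ this proves the assertion about \eqref{eq:bernstein}.

Choose closed intervals $I_1,I_2,\ldots\subset(1/8,1/4)$, each at positive distance from the union of the others.
Let $0<\eps_i\le2^{-i}$ be smaller than that distance for $I_i$.
Apply Lemma~\ref{lem:block} to $I_i$ and $\eps_i$ with $h=2^{-j_i}$, where $j_1<j_2<\cdots$ are large enough.
We obtain $b_i$ and $\lambda_i$. Put
\[
 f=\sum_ib_i,\qquad g_j=\sum_{j_i\le j}b_i,\qquad\Lambda_j=\sum_{j_i\le j}\lambda_i,\qquad n_j=\#\{i:j_i\le j\}.
\]
By (a), $f$ is continuous and $\|f-g_j\|_p\lesssim2^{-j\beta}$.

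We claim that $|\Lambda_j(\psi_{\xi,t})|\le1$.
Suppose first that $\lambda_i(\psi_{\xi,t})\ne0$ and $|\xi'|<\eps_i$ for some $i$.
Then the hyperplane meets $D_{I_i}$, and its first coordinate varies by less than $\eps_i$ over $\{|y|\le1/4\}$.
It misses all other $D_{I_{i'}}$, so only $\lambda_i$ can contribute, and (d) applies.
Otherwise the sum is at most $\sum\eps_i\le1$. This proves the claim.

The intervals are disjoint, so $\Lambda_j(f)=\Lambda_j(g_j)=n_j$.
Since $n_j\to\infty$, we conclude that $f\notin\V$.
The given representation of $g_j$ has cost $n_j$.
It therefore has minimum cost, and $\Lambda_j$ satisfies \eqref{eq:dual} for $g_j$.
For $p=2$ its width is $(s+2)n_j=O(j)$.

Let $Y_j$ be the support of $\Lambda_j$, and define
\[
 X_j=Y_j\cup\bigl\{x\in2^{-j}\Z^d:|x|\le1-2^{-j},\ \operatorname{dist}(x,Y_j)\ge\kappa_02^{-j}\bigr\}.
\]
By (b), these sets are nested and $\kappa_02^{-j}$-separated, and their fill distances are $\asymp2^{-j}$.
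By (a), every $b_i$ with $j_i>j$ vanishes on $X_j$.
Hence $g_j=f$ on $X_j$, and $g_j\in\M_{X_j}(f)$.
Keeping only the indices divisible by a large fixed integer gives \eqref{eq:sequence}.
\end{proof}

\begin{remark}\label{rem:cluster}
If the nodes may cluster, Steps 3--6 are unnecessary.
Take $J=1$, $L=s+2$ and $r=e^{-1/h}$ in Step 2, and place the knots on the $x_1$-axis.
With $H$ now the sum of the univariate functions of the blocks $j_i\le j$, \eqref{eq:product} for $\pi=\delta_0$ gives $|W(\xi,t)|=\xi_1^s|H(t/\xi_1)|\le w(|t|)$ for $\xi_1>0$, and $W=0$ for $\xi_1=0$.
The same construction then yields $f\notin\V$ with $\#X_j\lesssim h_j^{-d}$ and $\|f-g_j\|_\infty=O(h_j^\beta)$ for every $\beta$.
\end{remark}

\section{Table of Notation}
\begin{center}\small
\begin{tabular}{lll}
\toprule
Notation & Meaning & Defined in\\
\midrule
$\tau$, $\eta_*$ & critical exponents along one sequence & \eqref{eq:exponents}\\
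$w$, $\gamma$, $\psi_\theta$, $\V$ & weight, its exponent, atoms, variation space & Section 2.1\\
$\M_X(f)$, $\mathcal X(h)$ & minimizers, quasi-uniform node sets & Section 2.2\\
$\pn{\cdot}$, $K(f,t)$ & plank norm, $K$-functional & Section 2.3\\
$E_f(h)$ & largest plank norm error at scale $h$ & Section 3.1\\
\bottomrule
\end{tabular}
\end{center}

\end{document}
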